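# A POLYNOMIAL ALGORITHM FOR THE LINEAR COMPLEMENTARITY PROBLEM OF TOTALLY POSITIVE MATRICES, AND FOR GAMES ON PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

A totally positive matrix need not be symmetric or positive definite, but its oriented matroid has both properties. Its linear complementarity problem is therefore a quadratic program in the oriented matroid sense. This problem is shown here to be solvable in polynomial time. The same holds for every P-matroid given by a rational realization together with a positive orientation.

The algorithm solves any square system of separable, strictly monotone, piecewise linear rational equations whose sign pattern is sign-nonsingular and has a planar graph. As further special cases, parity games, mean payoff games and stopping simple stochastic games with two sinks are solved in polynomial time on planar graphs.

## 1. Introduction

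Todd [28, 29] and Morris and Todd [23] carried the linear complementarity problem (LCP) and convex quadratic programming (QP) over to oriented matroids (OM). Klafszky and Terlaky [20] showed that a criss-cross method, reading only signs, solves every OM–QP in finitely many steps. Fukuda and Terlaky [10] extended this to sufficient OMs. Convex QP is solvable in polynomial time, so one may ask whether the sign conditions also account for its tractability.

The question is not trivial even for rational data, because a symmetric OM can have realizations that are far from symmetric. Totally positive matrices, whose minors are all positive, are the basic example. Each has the same OM as the Hilbert matrix of its order, which is symmetric and positive definite. The wider class of P-matroids obtained by reorienting alternating matroids was singled out by Fukuda, Klaus and Miyata [9]; see also [30].

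Polynomial algorithms are known for K-matroids [8] and for tridiagonal and Hessenberg P-matrices [12]. Interior point methods are polynomial in the input size and in the *handicap* of the matrix [21]. Ma, Végh and Vladu [22] reduced the dependence to the square root of the handicap, and E.-Nagy and Végh [7] studied how the handicap can be lowered. These bounds do not settle the present case. Section 4.1 gives totally nonnegative matrices whose handicap is exponential in their size under every scaling. Kakimura [17] treats LCPs in which the signs of the data determine the signs of the solution. Here the signs only guarantee existence and uniqueness.

The following problems are shown below to be solvable in deterministic polynomial time.

(a) The LCP of a rational P-configuration with a given positive orientation (Theorem 4.1). In particular, this covers every nonsingular totally nonnegative rational matrix (Corollary 4.2).

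(b) Mean payoff games with binary weights, and parity games, on planar graphs (Theorem 4.4).

(c) Stopping simple stochastic games whose graph, including its two sinks, is planar (Theorem 4.5).

Such games are known to lead to complementarity problems [11]. Parity games can be solved in quasipolynomial time in general [4] and in polynomial time for bounded treewidth [24]. I know of no earlier polynomial bound for (a), (b) or (c).

The algorithm is numerical and is not a pivot rule. Its running time depends on the encoding length, and the degree of the polynomial is high. Nothing is claimed for nonrealizable instances or for arbitrary symmetric OMs.

In the second section the uniqueness of the solution is turned into a linear inequality, and the Main Theorem is stated. The counting used there goes back to Cauchy's rigidity proof and to the discrete index theorem [14]. It is combined with local distributions in the sense of Sherali and Adams [27] and with the cycle inequalities of [2]. The algorithm is presented in the third section, and (a), (b), (c) are derived in the fourth.

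**Complementarity and total positivity, basic properties.** *Size* means binary encoding length, and all norms are maximum norms. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Three standard facts are used [15]:

- Linear programs can be solved in polynomial time.
- The solution of a nonsingular rational linear system has polynomial size.
- A rational number with denominator at most $Z$ can be recovered in polynomial time from an approximation with error less than $1/(2Z^2)$.

Let $A$ be an $n\times 2n$ matrix whose columns are divided into pairs $a_{s_i},a_{t_i}$ $(i=1,\dots,n)$. The problem LCP$(A,q)$ is to find $\xi$ with
$$A\xi=q,\qquad \xi\ge 0,\qquad \xi_{s_i}\xi_{t_i}=0\quad(i=1,\dots,n).$$
The usual problem $w=Mz+q$ corresponds to $A=(I,-M)$.

**Definition 1.1.** The matrix $A$ is a *P-configuration*, and its OM is a *P-matroid*, if the $2^n$ determinants $\det(b_1,\dots,b_n)$ with $b_i\in\{a_{s_i},-a_{t_i}\}$ are nonzero and have the same sign.

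For $A=(I,-M)$ this says that all principal minors of $M$ are positive.

**Definition 1.2.** A *positive orientation* of $A$ is an ordering of its columns, together with sign changes of some of them, after which all maximal minors are nonnegative (compare [1, 26]).

A matrix is *totally nonnegative* if all its minors are nonnegative. For an $n\times n$ matrix $M$ put
$$\hat M=\big((-1)^{n-1}e_n,\ \dots,\ -e_2,\ e_1\ \big|\ M\big),$$
where the $e_i$ are the unit vectors. Expand a maximal minor of $\hat M$ along its unit columns, from left to right. Each expansion contributes the factor $+1$. Hence the maximal minors of $\hat M$ are exactly the minors of $M$, the empty minor $1$ included.

**Theorem 1.3** (Neville elimination; see [13, 25]). *A totally positive $n\times n$ matrix $M$ is a product $E_L\cdots E_1$ with $L\le n^2$. Each factor has a positive diagonal and at most one further nonzero entry, which is positive and adjacent to the diagonal. The entries of the factors are explicit quotients of products of at most two minors of $M$, so for rational $M$ they can be computed in polynomial time.* ∎

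## 2. Sign-nonsingularity and planarity

**Definition 2.1.** Let $\sigma\in\{0,\pm1\}^{m\times m}$, and put $V_j=\{v:\sigma_{jv}\ne0\}$. A *monotone system* with pattern $\sigma$ consists of the equations
$$F_j(x)=\sum_{v\in V_j}\sigma_{jv}\,\varphi_{jv}(x_v)=0\qquad(j=1,\dots,m).$$
Each $\varphi_{jv}:\mathbb R\to\mathbb R$ is continuous and piecewise linear with positive slopes, and is given by a finite list of rational pieces. The *graph* $G$ of the system is the bipartite graph joining equation $j$ to the unknowns in $V_j$.

**Definition 2.2.** The pattern $\sigma$, and also the system, is *sign-nonsingular* if every real matrix with sign pattern $\sigma$ is nonsingular [3].

In this case the expansion of $\det\sigma$ has a nonzero term, and all nonzero terms have the same sign. Indeed, if two terms had opposite signs, suitable magnitudes would give determinants of both signs, and hence a singular matrix. The nonzero terms correspond to the perfect matchings of $G$.

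**Lemma 2.3.** *A sign-nonsingular monotone system has exactly one solution $x^*$. It is rational. An integer $Z$ bounding the absolute values and denominators of its coordinates can be computed in polynomial time.*

**Proof.** For any $x,x'$ we have $F(x)-F(x')=J(x-x')$, where $J$ has pattern $\sigma$ and the magnitudes of its nonzero entries lie between the least and the greatest slope. These matrices form a compact set of nonsingular matrices. So $\|F(x)-F(x')\|\ge c\|x-x'\|$ for some $c>0$.

Thus $F$ is injective and has a closed image. The image is open by invariance of domain, so $F$ is onto. Replacing each $\varphi_{jv}$ by a piece valid at $x_v^*$ gives a nonsingular linear system for $x^*$. Cramer's rule and Hadamard's inequality give $Z$. ∎

For a perfect matching $\Pi$ of $G$, form the digraph $D(\Pi)$ by directing the edges of $\Pi$ from equations to unknowns, and all other edges from unknowns to equations.

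**Definition 2.4.** A sign-nonsingular monotone system with a planar graph is *reduced* if $m\ge2$, $|V_j|\le3$ for all $j$, and $D(\Pi)$ is strongly connected for some $\Pi$.

In a reduced system $G$ is connected, and every equation has two or three unknowns.

**Lemma 2.5.** *If reduced systems can be solved exactly in polynomial time, then so can all sign-nonsingular monotone systems with a planar graph.*

**Proof.** Embed $G$ in the plane. If an equation has more than three terms, choose two terms $T_1,T_2$ whose edges are consecutive around it. Introduce a new unknown $y$, and replace the equation by
$$T_1+T_2-y=0,\qquad y+(\text{the remaining terms})=0.$$
The graph remains planar. In any matrix with the new pattern, a positive combination of these two rows eliminates $y$ and restores the old pattern. So the new pattern is sign-nonsingular. After polynomially many such steps all equations have at most three terms.

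Now number the unknowns so that a perfect matching lies on the diagonal. The strong components of the digraph with arcs $v\to j$ for $\sigma_{jv}\ne0$ put $\sigma$ in block triangular form. Each diagonal block is sign-nonsingular and has a planar graph.

Solve the blocks in order, substituting the values already found. These values are coordinates of the solution of the whole system, so they have polynomial size. A block of order one is solved by inspecting its linear pieces. Every other block is reduced. ∎

For the next three statements fix a reduced system and a plane embedding of $G$. The first is the converse of Kasteleyn's sign rule [18]; compare [31].

**Lemma 2.6.** *Every face of $G$ is bounded by a cycle $v_1j_1v_2j_2\dots v_kj_kv_{k+1}$ with $v_{k+1}=v_1$, and*
$$\prod_{i=1}^k\sigma_{j_iv_i}\sigma_{j_iv_{i+1}}=(-1)^{k-1}.\tag{1}$$

**Proof.** Draw $G$ with polygonal edges in the $(X,Y)$-plane so that the given face is the outer one. Among the matchings $\Pi$ with $D(\Pi)$ strongly connected, choose one maximizing the sum of $\int X\,dY$ over all arcs.

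A directed cycle of $D(\Pi)$ alternates with respect to $\Pi$. Reversing it gives the digraph of another perfect matching, which is again strongly connected. If the cycle is clockwise, the reversal increases the sum by twice the enclosed area. Hence all directed cycles are counterclockwise.

Every arc lies on a directed cycle. So an arc on the outer boundary has the outer face on its right side only. The boundary walk is therefore directed and repeats no arc. It repeats no vertex either, since an equation has only one outgoing arc and an unknown has only one incoming arc.

The boundary is thus an alternating cycle. Switching $\Pi$ along it changes the associated permutation by a $k$-cycle. The two terms of $\det\sigma$ have the same sign, which is (1). ∎

Let $\omega\in\{\pm1\}^m$. Equation $j$ is called *one-signed* under $\omega$ if the numbers $\sigma_{jv}\omega_v$, $v\in V_j$, are all equal. In OM terms, $\omega$ is not orthogonal to the $j$th row.

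**Lemma 2.7.** *For every equation $j_0$ there is an $\eta\in\{\pm1\}^m$ under which no equation other than $j_0$ is one-signed.*

**Proof.** Let $D(\Pi)$ be strongly connected, and let $v_0$ be the unknown matched to $j_0$. Take a spanning arborescence rooted at $v_0$. The parent of an unknown $v\ne v_0$ is its matched equation $j$, and the parent of $j$ is an unknown $u\ne v$.

Put $\eta_{v_0}=1$. Proceeding from the root, define $\eta_v$ by $\sigma_{jv}\eta_v=-\sigma_{ju}\eta_u$. Every equation $j\ne j_0$ then has terms of both signs. ∎

Sign-nonsingularity implies that under every $\omega$ some equation is one-signed. In the planar case this fact survives a considerable relaxation.

**Definition 2.8.** Let a finite set $\Omega_v$ be given for each unknown. A *local distribution* is a family of probability distributions $\mu_U$ on $\prod_{v\in U}\Omega_v$, one for each set $U$ of at most three unknowns, such that $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subset U$.

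An event depending on at most three unknowns has a well defined probability. A joint distribution of all the unknowns need not exist. Applying maps $\Omega_v\to\{\pm1\}$ to a local distribution gives a local distribution of signs.

**Theorem 2.9.** *For a reduced system and any local distribution of signs,*
$$\sum_{j=1}^m\Pr[\,j\text{ is one-signed}\,]\ \ge\ 1.$$

**Proof.** A *corner* is an angle between two consecutive edges $ju$, $jv$ at an equation $j$. It is *flat* if $\sigma_{ju}\omega_u=\sigma_{jv}\omega_v$. Let $\Phi$ be the sum, over all corners, of the probability of being flat. We count $\Phi$ by faces and by equations.

Consider a face as in Lemma 2.6. Put
$$\rho_1=1,\qquad \rho_{i+1}=-\rho_i\,\sigma_{j_iv_i}\sigma_{j_iv_{i+1}},\qquad Y_i=\rho_i\,\omega_{v_i}.$$
The corner of this face at $j_i$ is flat exactly when $Y_i\ne Y_{i+1}$. By (1), $Y_{k+1}=-Y_1$. The distribution on $\{v_1,v_i,v_{i+1}\}$ gives
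$$\Pr[Y_1\ne Y_{i+1}]\le\Pr[Y_1\ne Y_i]+\Pr[Y_i\ne Y_{i+1}].$$
Adding these inequalities gives $\sum_{i=1}^k\Pr[Y_i\ne Y_{i+1}]\ge1$. So each face contributes at least $1$ to $\Phi$. If $G$ has $g$ edges, Euler's formula yields
$$\Phi\ge g-2m+2.$$

An equation with $d\in\{2,3\}$ unknowns has $d$ corners. All $d$ are flat if it is one-signed, and exactly $d-2$ are flat otherwise. Hence
$$\Phi=g-2m+2\sum_j\Pr[\,j\text{ is one-signed}\,].$$
Comparing the two formulas proves the theorem. ∎

**Main Theorem.** *The exact solution of a sign-nonsingular monotone system with a planar graph can be computed in time polynomial in the size of the system.*

## 3. A bisection method

By Lemma 2.5 the system may be assumed to be reduced. Take $Z$ from Lemma 2.3. Let $\Lambda\ge1$ be an integer of polynomial size such that all slopes lie in $[1/\Lambda,\Lambda]$. Put
$$\delta=\frac1{4Z^2},\qquad \Gamma=2\Lambda^2,\qquad K=24m,\qquad h=\delta\,(2\Gamma)^{-K},$$
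$$Q=4\big(1+\lceil\log_2(2Z/h)\rceil\big),\qquad \theta=\frac1{24mQ},\qquad N=4mQ.$$
The numbers $Q$, $1/\theta$ and $N$ are polynomially bounded in the size of the system.

A *cell* is a closed interval obtained from $[-Z,Z]$ by repeated halving. For each unknown $v$ the algorithm keeps a subdivision $\Omega_v$ of $[-Z,Z]$ into cells.

A choice of one cell for each $v\in V_j$ is *admissible* for $j$ if $F_j$ has a zero in the product of these cells. By monotonicity, this can be tested by evaluating $F_j$ at two opposite vertices of the product. A local distribution on the sets $\Omega_v$ is *admissible* if, for every $j$, the distribution $\mu_{V_j}$ is concentrated on choices admissible for $j$.

**Algorithm B**

*Initialization:* Put $\Omega_v=\{[-Z,Z]\}$ for every $v$.

*Output:* A vector $\bar x$ with $\|\bar x-x^*\|\le\delta$.

*Rounds:* Perform the following steps $N$ times.

(1) Find any admissible local distribution $\mu$ by linear programming.

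(2) For every $v$ and $C\in\Omega_v$, enter the midpoint of $C$ in the list of $v$, with weight $\mu_{\{v\}}(C)/N$.

(3) For every $v$, replace each $C\in\Omega_v$ with $\mu_{\{v\}}(C)\ge\theta$ by its two halves.

*Termination:* Let $\bar x_v$ be a weighted median of the list of $v$.

The linear program in step (1) is feasible: choose for each $v$ a cell containing $x_v^*$, and give this choice probability one.

**Theorem 3.1.** *On a reduced system Algorithm B runs in polynomial time, and $\|\bar x-x^*\|\le\delta$.*

**Proof.** A round adds at most $1/\theta$ cells to each $\Omega_v$. So every linear program has $O(m^3(1+N/\theta)^3)$ variables, and its coefficients are $0$ and $\pm1$. Each cell arises by at most $N$ halvings, so its endpoints have polynomial size. This proves the time bound.

*Most rounds are good.* For a cell $C$ of the unknown $v$, let $|C|$ be its length and $a(C)$ its distance from $x_v^*$. Call $C$ *critical* if
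$$|C|\ge\max(a(C),h).$$
For each $v$ there are at most four critical cells of each length, and none is shorter than $h$. So among all possible cells at most $Q$ are critical for $v$.

Call a round *good* if every critical cell in the current subdivisions has probability less than $\theta$. In any other round a critical cell is halved, and it never returns. At most $mQ$ rounds are therefore not good, and at least $3N/4$ are good.

*An inequality at one scale.* Fix a good round, an equation $j_0$ and a number $\tau>0$. Call a cell of $v$

- *near* if all its points are at distance at most $\tau$ from $x_v^*$;
- *far* if all its points are at distance more than $\Gamma\tau$ from $x_v^*$;
- *undecided* otherwise.

Take $\eta$ from Lemma 2.7 for $j_0$. Give a far cell the sign $+$ or $-$ according as it lies above or below $x_v^*$. Give every other cell of $v$ the sign $\eta_v$. This defines a local distribution of signs.

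Consider an admissible choice of cells for an equation $j$, none of them undecided. If all are near, the signs are those of $\eta$, so $j$ can be one-signed only when $j=j_0$.

Suppose instead that some cell is far. For a zero $x$ of $F_j$ in the product of the cells,
$$\sum_{v\in V_j}\sigma_{jv}\big(\varphi_{jv}(x_v)-\varphi_{jv}(x_v^*)\big)=0.$$
The term of a far cell has absolute value more than $\Gamma\tau/\Lambda=2\Lambda\tau$. There are at most two near cells, and their terms have absolute value at most $\Lambda\tau$ each. So two far cells must give terms of opposite signs, and $j$ is not one-signed.

Theorem 2.9 now gives
$$1\le\Pr[\text{all cells of }j_0\text{ are near}]+\sum_j\sum_{v\in V_j}\Pr[\text{the cell of }v\text{ is undecided}].\tag{2}$$

*The choice of the scale.* Consider the scales $\tau_k=\delta(2\Gamma)^{-k}$ for $k=0,\dots,K-1$. All of them lie between $2h$ and $\delta$.

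Let $C$ be a noncritical cell of $v$, and put $a=a(C)$. Its points are at distance at most $a+|C|<2\max(a,h)$ from $x_v^*$. If $C$ is undecided at $\tau_k$, then
$$2h\le\tau_k<2\max(a,h)\qquad\text{and}\qquad a\le\Gamma\tau_k.$$
It follows that $a>h$ and $a/\Gamma\le\tau_k<2a$. This holds for at most one $k$.

Since the round is good, the critical cells of $v$ have total probability at most $Q\theta$. The double sum in (2) has at most $3m$ terms. Its average over the $K$ scales is therefore at most
$$3m\left(Q\theta+\frac1K\right)=\frac14.$$
At some scale $\tau_k\le\delta$, all cells of $j_0$ are thus near with probability at least $3/4$.

*Conclusion.* Every unknown $v$ occurs in some equation, and $j_0$ was arbitrary. So in each good round the cell of $v$ lies in $[x_v^*-\delta,\,x_v^*+\delta]$ with probability at least $3/4$. This interval receives weight at least $9/16$ in the list of $v$, whose total weight is one. It therefore contains every weighted median. ∎

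Since $\delta<1/(2Z^2)$, the coordinates of $x^*$ can be recovered exactly from $\bar x$. Together with Lemma 2.5, this proves the Main Theorem.

## 4. Special cases

### 4.1. Positively oriented matroids

**Theorem 4.1.** *Let $A$ be a rational P-configuration with a given positive orientation, and let $q$ be rational. Then LCP$(A,q)$ can be solved in polynomial time.*

**Proof.** Assume that $A$ and $q$ are integral. Number the columns $1,\dots,2n$ in the given order. Then $A=A_0D$, where $D=\operatorname{diag}(d_e)$ with $d_e=\pm1$, and $A_0$ has rank $n$ and nonnegative maximal minors.

*Perturbation.* For $0<\varepsilon<1$ let $X$ be the $2n\times2n$ matrix with entries $\varepsilon^{(e-f)^2}$. Up to positive row and column factors it is a Vandermonde matrix with increasing positive nodes, so it is totally positive. By the Cauchy–Binet formula all maximal minors of $A_0X$ are positive.

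Put $A'=A_0XD$. Then $\|A'-A\|\le2n\varepsilon\|A\|$. Let $\beta$ be an integer of polynomial size that bounds $|\det A_B|$ and $\|A_B^{-1}\|$ for all complementary bases $B$, and put $\rho=5n\varepsilon\|A\|\beta$. Choose a rational $\varepsilon$ so small that
$$A'\text{ is a P-configuration},\qquad \rho\le\tfrac12,\qquad 2\rho\beta^2\|q\|<1.$$
For $A$, the determinants in Definition 1.1 are nonzero integers. So an $\varepsilon$ of polynomial size suffices.

For $x\in\mathbb R^n$ define $\xi(x)$ and $\xi'(x)$ by
$$\xi_{s_i}=x_i^+,\qquad \xi_{t_i}=x_i^-,\qquad \xi'_{s_i}=x_i^++\varepsilon x_i,\qquad \xi'_{t_i}=x_i^--\varepsilon x_i.$$
It is enough to solve
$$A'\xi'(x)=q.\tag{3}$$
Indeed, (3) gives $A\xi(x)=q+r$ with $\|r\|\le5n\varepsilon\|A\|\,\|x\|$. Let $B$ be a complementary base containing the support of $\xi(x)$. Then $\|x\|\le\beta\|q\|+\rho\|x\|$, so $\|x\|\le2\beta\|q\|$.

Every entry of $A_B^{-1}q=\xi(x)_B-A_B^{-1}r$ is consequently at least $-2\rho\beta\|q\|>-1/\beta$. These entries are integer multiples of $1/\det A_B$, so they are nonnegative. Thus $B$ solves the LCP.

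*The monotone system.* Write $A_0X=R\hat M$, where $R$ is determined by the first $n$ columns. Then $\det R>0$, so $M$ is totally positive. Factor $M=E_L\cdots E_1$ by Theorem 1.3. Put $\tilde q=R^{-1}q$ and $\zeta(x)=D\xi'(x)$. With new unknowns $y^0,\dots,y^L\in\mathbb R^n$, equation (3) is equivalent to
$$
\begin{aligned}
y^0_i-\zeta_{n+i}(x)&=0 &&(i=1,\dots,n),\\
y^l-E_l\,y^{l-1}&=0 &&(l=1,\dots,L),\\
y^L_i+(-1)^{i-1}\zeta_{n+1-i}(x)-\tilde q_i&=0 &&(i=1,\dots,n).
\end{aligned}\tag{4}
$$
Each $\zeta_e$ is a strictly monotone piecewise linear function of one unknown. So (4) is a monotone system.

*Sign-nonsingularity.* Give the nonzero entries of the pattern of (4) arbitrary magnitudes, and consider a vector in the kernel. The middle equations give $y^L=M'y^0$, where $M'=E'_L\cdots E'_1$ and $E'_l$ has the same sign pattern as $E_l$.

Each minor of $E'_l$ is zero or a product of its entries, so it has the same sign as the corresponding minor of $E_l$. All these minors are nonnegative. By the Cauchy–Binet formula, $M'$ is again totally positive.

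Thus $\hat M'D$ has the same OM as $A'$, and it is a P-configuration. Denote its columns by $b_e$. The remaining equations say that
$$\sum_i x_i(\lambda_ib_{s_i}-\nu_ib_{t_i})=0$$
for some $\lambda_i,\nu_i>0$. By multilinearity and Definition 1.1, the vectors in parentheses have a nonzero determinant. So $x=0$, and then all $y^l=0$.

*Planarity.* Let $e<f$ be a complementary pair. Replace column $e$ by column $f$, in the same position, in a complementary base of $A'$. The sign of the determinant is multiplied by $d_ed_f(-1)^k$, where $k$ counts the elements of the base strictly between $e$ and $f$.

By Definition 1.1 this factor is always $-1$. So the parity of $k$ does not depend on the base, and no other pair has exactly one element between $e$ and $f$. That is, the pairs do not cross in the cyclic order $1,\dots,2n$.

Draw the unknowns $y_i^0,\dots,y_i^L$, alternating with their equations, along the $i$th horizontal line of a rectangle. Each factor $E_l$ adds at most one edge between neighbouring lines, in its own vertical strip. No edges cross.

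The equations containing $\zeta_{n+1},\dots,\zeta_{2n}$ appear down the left side, and those containing $\zeta_1,\dots,\zeta_n$ appear up the right side. Since the pairs do not cross, every $x_i$ can be placed outside the rectangle and joined to its two equations without crossings. The Main Theorem applies. ∎

**Corollary 4.2.** *Let $M$ be a nonsingular totally nonnegative rational matrix, let $D$ be diagonal with entries $\pm1$, and let $q$ be rational. The problem*
$$w=DMDz+q,\qquad w,z\ge0,\qquad w^Tz=0$$
*can be solved in polynomial time.*

**Proof.** The principal minors of a nonsingular totally nonnegative matrix are positive [25], so $(I,-DMD)$ is a P-configuration. Multiplying the equations by $D$ gives $(D,-MD)$. This is $\hat M$ up to the order and signs of the columns. ∎

These problems cannot in general be rescaled to have a small handicap. The handicap of $M$ is the least $\kappa\ge0$ such that, for every $z$, the products $\pi_i=z_i(Mz)_i$ satisfy $\sum\pi_i^-\le(1+4\kappa)\sum\pi_i^+$. Positive row and column scalings amount to giving the $\pi_i$ positive weights $c_i$.

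For $0<a\le1$ the matrix
$$M=\begin{pmatrix}1+a&1&1\\1&1&1\\0&1&1+a\end{pmatrix}$$
is totally nonnegative and has determinant $a^2$. The vectors $(1,0,-3)$ and $(2a,-1-2a,1)$ give the products $(a-2,\,0,\,9+9a)$ and $(4a^3,\,0,\,-a)$. Hence
$$c_1\le18(1+4\kappa)c_3,\qquad c_3\le4a^2(1+4\kappa)c_1.$$
So $1+4\kappa>1/(9a)$ under every scaling, while the size of $M$ is $O(k)$ for $a=2^{-k}$.

### 4.2. Planar networks

In the next theorem the two ends of an edge may use unrelated functions, so there need be no convex function to minimize.

**Theorem 4.3.** *Let $H$ be a connected planar graph without loops, with parallel edges allowed, and let $r$ be a vertex. For every vertex $u\ne r$ and every edge $e$ at $u$, let $\psi_{ue}$ be a function as in Definition 2.1. Then the equations*
$$p_r=0,\qquad \sum_{e=uw}\psi_{ue}(p_w-p_u)=0\quad(u\ne r)$$
*have a unique solution, and it can be computed in polynomial time.*

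**Proof.** Embed $H$ with $r$ on the outer face, and direct its edges arbitrarily. Take the differences $x_e=p_{\mathrm{head}(e)}-p_{\mathrm{tail}(e)}$ as unknowns. Keep the given equation at each $u\ne r$. For each bounded face require that the signed sum of the $x_e$ around it be zero.

The face equations hold exactly when $x$ comes from a vector $p$. By Euler's formula the system is square. Its graph lies in the superposition of $H$ and its dual, so it is planar. It is the graph of Temperley's correspondence between trees and matchings [19].

Suppose that some matrix with this pattern has a kernel vector $x\ne0$. Discard the edges with $x_e=0$, and reverse those with $x_e<0$. Every nonisolated vertex other than $r$ then has both an incoming and an outgoing arc. An acyclic digraph with an arc has two distinct vertices lacking this property. So there is a directed cycle. Choose one with minimal interior.

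The vertex $r$ is not strictly inside this cycle. An arc in the interior could therefore be extended forwards and backwards until it closed a cycle or met the boundary at both ends. Either way there would be a directed cycle with smaller interior. Hence no arc lies in the interior.

Take a face of $H$ inside the cycle and adjacent to one of its edges. Its equation has nonzero terms, and they all have the same sign. This contradiction proves sign-nonsingularity, and the Main Theorem applies. ∎

### 4.3. Games on planar graphs

For a game on a planar digraph with $n$ vertices, let $H$ be the underlying undirected graph without its loops. If necessary, make $H$ connected by adding edges in a planar way. Let $g$ be its number of edges, and put
$$\Delta_u=\sum_{e=uw\in H}(p_w-p_u).$$
A small positive multiple of $\Delta_u$ will make the equation at $u$ strictly increasing in every difference $p_w-p_u$, as Theorem 4.3 requires.

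In a *mean payoff game* every vertex belongs to Max or Min and has an outgoing arc. The arcs have integer weights $c_a$. The owner of the current vertex chooses the next arc, and the payoff to Max is the long-run average weight. Both players have optimal positional strategies, and each value is the mean weight of a simple cycle [6].

**Theorem 4.4.** *The values of a mean payoff game on a planar graph, with weights written in binary, can be computed in polynomial time. So can the winning regions of a parity game on a planar graph.*

**Proof.** A parity game reduces to a mean payoff game on the same graph with weights of polynomial size [16]. By shifting the weights and using binary search, it suffices to find the vertices of nonnegative value.

Replace $c_a$ by $(n+1)c_a+1$. Every simple cycle now has nonzero weight, which is positive exactly when its old weight was nonnegative. Let $W$ be the largest absolute value of the new weights.

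A *dominion* of Max is a nonempty set in which he can keep the play by a positional strategy that allows only positive cycles. A dominion of Min is defined with negative cycles. It is enough to find a dominion of either player. That player wins from all vertices where he can force a visit to it. Deleting these vertices leaves a smaller planar game with unchanged winners, and the procedure is repeated.

For an arc $a=(u,w)$ put $t_a=c_a+p_w-p_u$. Choose any root $r$, and put $\varepsilon=1/\big(4n^2(W+1)(g+1)\big)$. By Theorem 4.3, solve the following equations for $u\ne r$, where the sums run over the arcs leaving $u$:
$$
\begin{aligned}
\sum_a t_a^++\varepsilon\Delta_u&=\frac1{2n} &&\text{if }u\text{ belongs to Max},\\
-\sum_a t_a^-+\varepsilon\Delta_u&=-\frac1{2n} &&\text{if }u\text{ belongs to Min}.
\end{aligned}
$$
Loops contribute only constants.

Call a vertex *safe for Max* if it belongs to Max and some outgoing arc has $t_a>-1/n$, or if it belongs to Min and all outgoing arcs do. Define *safe for Min* symmetrically, using $t_a<1/n$. Every vertex is safe for at least one player. Exchanging the players and negating $c$ and $p$ preserves the equations, so assume that $r$ is safe for Max.

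Sort the numbers $p_u$. Let $U$ consist of the vertices above the highest gap longer than $W+1$, or of all vertices if there is no such gap. For $u\in U$ every difference $p_w-p_u$ is at most $n(W+1)$, so $\varepsilon\Delta_u<1/(2n)$.

For $u\in U\setminus\{r\}$ the equations now give $\sum t_a^+>0$ at a vertex of Max and $\sum t_a^-<1/n$ at a vertex of Min. So all vertices of $U$ are safe for Max.

An arc from $U$ with $t_a>-1/n$ cannot cross the gap. Max can therefore keep the play in $U$, on such arcs. The weight of a simple cycle of these arcs equals $\sum t_a>-1$. It is a nonzero integer, so it is positive. Thus $U$ is a dominion of Max. ∎

A *simple stochastic game* has two sinks $o$ and $\iota$, with payoffs $0$ and $1$. Every other vertex has two outgoing arcs, and belongs to Max, to Min, or to a fair coin. The game is *stopping* if, from every vertex, every pair of positional strategies leads to a sink with probability one.

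The value vector $p^*$ of a stopping game is rational and has polynomial size. At each nonsink it equals the maximum, minimum or average of the values of the successors, according to the type of the vertex [5].

**Theorem 4.5.** *The values of a stopping simple stochastic game whose graph, including the two sinks, is planar can be computed in polynomial time.*

**Proof.** Let $0<\lambda<1$ be rational, and put $t_a=p_w-p_u$ for $a=(u,w)$. Apply Theorem 4.3 with root $o$ and with the equation $\Delta_\iota+1=0$ at $\iota$. At the vertices of Max, Min and the coin use, respectively,
$$\sum_a\max(t_a,\lambda t_a)+\lambda^2\Delta_u=0,\qquad \sum_a\min(t_a,\lambda t_a)+\lambda^2\Delta_u=0,\qquad \sum_at_a+\lambda^2\Delta_u=0.$$

At a nonsink, the term of each edge has the sign of $p_w-p_u$. So if $p$ attains its maximum or minimum there, it has the same value at all neighbours. Since $H$ is connected, both extremes are attained at sinks. Since $\Delta_\iota=-1$, we obtain $0=p_o\le p_u\le p_\iota$ and $p_\iota>0$.

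The equations at nonsinks are positively homogeneous, so we may divide $p$ by $p_\iota$. Then $|t_a|\le1$ and $|\Delta_u|\le g$. Put $\alpha=\lambda(g+1)$.

At a vertex of Max let $t=\max_a t_a$. If $t\ge0$, its equation gives $t\le\lambda+\lambda^2g$. If $t<0$, it gives $\lambda|t|\le\lambda^2g$. In both cases $|t|\le\alpha$. Likewise the minimum of the $t_a$ at a vertex of Min, and their average at a coin vertex, have absolute value at most $\alpha$.

Let Max choose successors maximizing $p^*$, and let Min choose successors minimizing $p$. At every nonsink, $p^*-p$ then exceeds its expectation after one move by at most $\alpha$. It vanishes at the sinks.

From any vertex a sink is reached within $n$ moves with probability at least $2^{-n}$. So the expected duration is at most $n2^n$, and $p^*_u-p_u\le n2^n\alpha$. Exchanging the roles of $p$ and $p^*$ gives the opposite inequality. Hence
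$$\|p-p^*\|\le n2^n\lambda(g+1).$$
A number $\lambda$ of polynomial size makes this error small enough to recover $p^*$ exactly. ∎
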